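# From Selected Values to Extreme Values: Limit Laws for Combined Proportionate and Tournament Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population can be improved by letting its members reproduce in proportion to their value, or by keeping the winners of tournaments. The first procedure leads to normal and gamma limits for the log-value, the second to extreme value limits. We ask what happens when both act at once, in an infinite population and in continuous time. The ancestral value is assumed to have a density, finite moments and a finite log-variance. We find all possible limiting shapes. They are indexed by a tail parameter $0<\gamma\le\infty$ and a tournament intensity $0\le\rho\le\sqrt\gamma$. One edge of this family consists of the laws of selected values, the other of the Weibull and Gumbel laws. For $\rho<\sqrt\gamma$ and $\gamma\ne1$ we give necessary and sufficient conditions for convergence. For ancestors of class $\gamma$, extreme value statistics take over at the threshold $\sqrt\gamma$ (under a local limit assumption when $\gamma=\infty$).

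---

**Introduction.** Price hoped for a theory of selection wide enough to cover both differential reproduction and the picking of winners [1]. The genetic algorithms literature has a model of each [2]. Under *proportionate* selection an individual is copied in proportion to its value $W$. Under *tournament* selection only ranks count, and the best of $n$ random individuals is kept.

Each model has its own limit theory. Tournaments replace a distribution function $F$ by $F^n$, whose limits are given by the Fisher-Tippett-Gnedenko theorem [3]. Proportionate selection replaces $W$ by the *selected value* $S_tW$ of Smerlak and Youssef [4,5], obtained by weighting the law of $W$ with $w^t$. The limits of $\ln S_tW$ are the normal and flipped gamma laws. Balkema, Klüppelberg and Resnick proved this classification and found the domains of attraction [6,7].

Ref. [4] closes by noting how alike the two theories are. Is this more than an analogy? If both mechanisms act on one population, is there still a universal shape, and which mechanism dictates it? Neither theorem says, because the two operations do not commute. Work on genetic algorithms has compared the schemes one at a time [2] or followed a few cumulants [8], and Iwai combined rank-driven imitation with differential growth in a model of firms [9]. We know of no classification of limits for the combined process.

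In this paper we provide one. Throughout, $W>0$, $\langle W^t\rangle<\infty$ for all $t\ge0$, and $\ln W$ has a density and finite variance. Its upper endpoint is $x_+\le\infty$. We write $\pi_t$, $P_t$, $\mu_t$, $\sigma_t$ for the density, distribution function, mean and standard deviation of $\ln S_tW$. Both $S_t$ and $F\mapsto F^{e^t}$ are semigroups, and adding their generators gives

$$\partial_tf_t(x)=\big[x-\hat\mu_t+\lambda(t)\big(1+\ln F_t(x)\big)\big]f_t(x),\qquad f_0=\pi_0. \tag{1}$$

Here $f_t$, $F_t$, $\hat\mu_t$, $\hat\sigma_t$ are the same four quantities for $\ln\hat W_t$, where $\hat W_t$ is the value under combined selection. The *schedule* $\lambda\ge0$ is any locally bounded measurable function, and $\Lambda(t)=\int_0^t\lambda$. Acting alone, the tournaments would select the best of $e^{\Lambda(t)}$ ancestors.

**The load identity.** We compare the combined process with proportionate selection alone. By a solution of (1) we mean a measurable family of probability densities satisfying its integrated form

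$$f_t=N_t\,\pi_t\,e^{-\Phi_t},\qquad \Phi_t=\int_0^t\lambda(u)H_u\,du,\qquad H_u=-\ln F_u, \tag{2}$$

with $\Phi_t$ finite wherever $P_0>0$. The normalizer $N_t$ is the factor by which the tournaments have enriched the very best individuals.

For a variable $Y$ with distribution function $F$, put $\bar F=1-F$ and

$$J[F](x)=\operatorname{cov}(Y,1_{Y>x})=F(x)\int_x^\infty\bar F+\bar F(x)\int_{-\infty}^xF .$$

Let $\mathcal D$ be the set of distribution functions $D$ on $[0,1]$ whose density $D'$ is nondecreasing and log-concave, and put $N(D)=D'(1-)$.

**Lemma 1.** *There is exactly one solution. It has the form $F_t=D_t\circ P_t$ with $D_t\in\mathcal D$ and $N(D_t)=N_t$. Moreover*

$$\ln N_t=\Lambda(t)-\int_0^t(\hat\mu_u-\mu_u)\,du, \tag{3}$$

$$-\partial_tF_t=-\lambda F_t\ln F_t+J[F_t]\quad\text{for a.e. }t. \tag{4}$$

Identity (3) is a balance of the kind behind Haldane's mutation load [10]. Tournaments enrich the top of the population, but they also raise the mean against which the top must compete.

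*Proof.* For any solution put $C_t=\langle W^t\rangle/N_t=\int e^{tx-\Phi_t}\pi_0\,dx$. Since $\int H_t\,dF_t=1$, Fubini's theorem gives $\dot C_t=(\hat\mu_t-\lambda)C_t$, which is (3). Differentiating (2) then gives (1), and integrating (1) over $(-\infty,x]$ gives (4).

For existence we use the reversed hazard order [11]: $F\preceq\check F$ if $\check F/F$ is nondecreasing. It holds whenever the ratio of the densities is nondecreasing, and it implies $\check F\le F$. Regard (2) as a map from families $(F_u)$ to families $(F_t)$. This map preserves the order, and every image dominates $(P_t)$. It sends the family $(P_t^{\exp\Lambda(t)})$ below itself, because the ratio of the density of that family to the density of its image is proportional to

$$\exp\int_0^t\lambda(u)e^{\Lambda(u)}\ln(P_t/P_u)\,du,$$

and $P_u\preceq P_t$ for $u\le t$. The iterates starting from $(P_t)$ therefore increase, with $\Phi_t\le-(e^{\Lambda(t)}-1)\ln P_t$. By monotone convergence their limit is a solution.

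Any other solution $\check F$ dominates all the iterates, so $\check\Phi_t\ge\Phi_t$ and $\check N_t\ge N_t$. Its means are at least $\hat\mu_t$, so (3) gives $\check N_t\le N_t$. Hence $\check\Phi_t=\Phi_t$ almost surely, and the solutions agree.

Finally, suppose that each $H_u$ is a convex nonincreasing function of $P_u$, as is true at the start of the iteration. For $u\le t$ the ratio $\pi_u/\pi_t$ decreases, so $P_u$ is a concave function of $v=P_t$. The new $\Phi_t$ is therefore convex and nonincreasing in $v$. The new density in $v$ is log-concave, hence so is its primitive, and the new $H_t$ is convex in $v$. These properties pass to the limit, and the bound on $\Phi_t$ shows that it vanishes as $v\to1$. ∎

By (4), $\partial_tH_t=\lambda H_t+J[F_t]/F_t$. Consequently

$$E_t\equiv H_t-\Phi_t\ge0,\qquad \partial_tE_t=J[F_t]/F_t,\qquad\partial_tH_t\ge\lambda H_t. \tag{5}$$

Every $D\in\mathcal D$ is convex and log-concave, so with $N=N(D)$,

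$$1-N(1-v)\le D(v)\le e^{-N(1-v)}. \tag{6}$$

This gives a dichotomy for sequences in $\mathcal D$:

- *Concentration.* If $N(D_k)\to\infty$, then $D_k'\to0$ uniformly on $[0,v]$ for each $v<1$, by (6) and monotonicity.
- *Compactness.* If $N(D_k)$ is bounded, Helly's theorem gives a subsequence along which $D_k'\to D'$ a.e., with $D\in\mathcal D$. The concave nondecreasing functions $\ln D_k'$ are then equicontinuous near $1$, so $N(D_k)\to N(D)$.

**Assumptions and further definitions.** A family $Y_t$ *converges in type* to a nondegenerate law $G$ if $(Y_t-b_t)/a_t\Rightarrow G$ as $t\to\infty$, for some $a_t>0$ and $b_t$.

For $0<\gamma\le\infty$ put $\xi=\gamma^{-1/2}$ and $I=(-\infty,\sqrt\gamma)$. Let $P$ be the distribution function of $(\gamma-Y)/\sqrt\gamma$, where $Y$ is a unit-scale gamma variable of shape $\gamma$. For $\gamma=\infty$ let $P$ be standard normal. Its density $\pi$ satisfies $[(1-\xi z)\pi]'=-z\pi$ on $I$. We say that $W$ is *of class $\gamma$* if $\ln S_tW$ converges in type to $P$. We use two known facts [6,7]:

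- If $W$ is of class $\gamma$, then $X_t=(\ln S_tW-\mu_t)/\sigma_t$ converges to $P$ in law and with all moments.
- For $\gamma<\infty$, $W$ is of class $\gamma$ if and only if $x_+<\infty$ and $\bar P_0(x_+-y)$ is regularly varying with index $\gamma$ as $y\downarrow0$. Then $t(x_+-\ln S_tW)$ converges to the gamma law with all moments, so $t\sigma_t\to\sqrt\gamma$.

The derivative of $1/\sigma_t$ is $-\frac12$ times the skewness of $X_t$. In class $\gamma$ we therefore have

$$\dot\mu_t=\sigma_t^2,\qquad\frac{d}{dt}\frac1{\sigma_t}\to\xi. \tag{7}$$

In particular the *clock* $s(t)=\int_0^t\sigma_u\,du$ diverges. On this clock, the coordinate $z=(x-\mu_t)/\sigma_t$ of a fixed $x$ obeys $dz/ds=-1+(\xi+o(1))z$. Let $Z_h$ be the flow of $\dot z=1-\xi z$. A point with coordinate $z$ at time $t$ then had coordinate $Z_h(z)+o(1)$ when the clock was $h$ units earlier, uniformly for bounded $h$ and $z$.

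The schedule has *intensity* $\rho$ if, for each $h>0$, the increment of $\Lambda$ over a clock interval of length $h$ tends to $\rho h$ as the interval moves to infinity. This holds in particular if $\lambda(t)/\sigma_t\to\rho$.

**Limiting distributions.** For $0\le\rho<\sqrt\gamma$ consider the equation

$$\big[(1-\xi z)\,g\big]'=-(z+\rho\ln G)\,g,\qquad g=G',\quad z\in I. \tag{8}$$

We show below that exactly one positive $C^1$ probability density on $I$ solves it. Call its distribution function $G_{\gamma,\rho}$, so that $G_{\gamma,0}=P$. On the edge $\rho=\sqrt\gamma$, let $G_{\gamma,\rho}$ be the Weibull law $\exp(-(-z)^\gamma)$, $z<0$, or the Gumbel law $\exp(-e^{-z})$ if $\gamma=\infty$.

**Theorem 1 (all limits).** *For any ancestor as in the introduction and any schedule, a limit in type of $\ln\hat W_t$ has the type of some $G_{\gamma,\rho}$ with $0<\gamma\le\infty$ and $0\le\rho\le\sqrt\gamma$. All these types occur. They are distinct, except that every $G_{1,\rho}$ is a flipped exponential.*

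**Theorem 2 (weak tournaments).** *Let $0\le\rho<\sqrt\gamma$. If $W$ is of class $\gamma$ and the schedule has intensity $\rho$, then*

$$\frac{\ln\hat W_t-\mu_t}{\sigma_t}\Rightarrow G_{\gamma,\rho},\qquad\frac{\hat\mu_t-\mu_t}{\sigma_t}\to\rho,\qquad N_t\to N_*,$$

*where $N_*<\infty$ depends only on $\gamma$ and $\rho$. Conversely, if $\gamma\ne1$ and $\ln\hat W_t$ converges in type to $G_{\gamma,\rho}$, then $W$ is of class $\gamma$ and the schedule has intensity $\rho$.*

**Theorem 3 (strong tournaments).** *Let $W$ be of class $\gamma$ and $\liminf\lambda(t)/\sigma_t\ge\sqrt\gamma$. If $\gamma=\infty$, assume also that the density of $X_t$ converges uniformly to the normal density. Then $N_t\to\infty$, $\sup_x|F_t-P_t^{N_t}|\to0$, and $\ln\hat W_t$ converges in type to the extreme value law $G_{\gamma,\sqrt\gamma}$.*

We first construct the profiles, then prove the two convergence statements, and finally turn to the classification and the converse.

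*The profiles.* Start from $G^0=P$ and $\Phi^0=0$. With $H^j=-\ln G^j$, define probability densities

$$g^{j+1}=N^{j+1}\pi e^{-\Phi^{j+1}},\qquad\Phi^{j+1}(z)=\rho\int_z^{\sqrt\gamma}\frac{H^j(y)}{1-\xi y}\,dy=\rho\int_0^\infty H^j(Z_h(z))\,dh. \tag{9}$$

The integrals converge because $H^j=O(\bar P)$ at the upper end of $I$. The ratio $\pi(Z_h(z))/\pi(z)$ is a decreasing exponential in $z$, so $P\circ Z_h$ is a concave function of $P$. As in Lemma 1, it follows that $G^j=D^j\circ P$ with $D^j\in\mathcal D$, and that $H^j$, $\Phi^j$ and $N^j$ increase with $j$.

We have $[(1-\xi z)g^{j+1}]'=(\rho H^j-z)g^{j+1}$, and the bracket vanishes at both ends of $I$. Hence

$$\int z\,dG^{j+1}=\rho\int H^j\,dG^{j+1}\le\rho\int H^{j+1}dG^{j+1}=\rho. \tag{10}$$

If $N^j\to\infty$, concentration would give $\int(c-z)_+\,dG^j\to0$ for every $c<\sqrt\gamma$. The means would then exceed $\rho$. So $N^j\uparrow N_*<\infty$ and $\Phi^j\uparrow\Phi_*$. The limit $g=N_*\pi e^{-\Phi_*}$ is a fixed point of (9), with $G=D_*\circ P$, $D_*\in\mathcal D$ and $N(D_*)=N_*$. Put $H=-\ln G$. Fatou's lemma in (10) shows that the mean of $G$ is exactly $\rho$.

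Equation (8) holds above $z_0=\inf\{G>0\}$. Suppose $z_0$ is finite. Integrating (8) from the upper end and using the value of the mean gives

$$(1-\xi z)g(z)=\int_{z_0}^z(\rho H-y)\,dG(y)\le G(z)\big[\rho(1+H(z))-z_0\big].$$

Thus $|H'|\le C(1+H)$ near $z_0$, and $H$ stays bounded there. This contradicts $G(z_0)=0$, so $g>0$ on all of $I$.

Let $\check g$ be another solution. Then $(\ln(\check g/\pi))'=\rho\check H/(1-\xi z)$. By induction $\check g/g^j$ is nondecreasing for every $j$, so $\check G\le G$. By (8) and the integrability of $\check H\check g$, the function $(1-\xi z)\check g$ has a limit at each end of $I$. Both limits vanish, since $\int dz/(1-\xi z)$ diverges at both ends. Integrating (8) now shows that $\check G$ also has mean $\rho$. Hence $\check G=G$.

*Weak tournaments.* A tilde denotes a function of the coordinate $z=(x-\mu_t)/\sigma_t$. We claim that for all $j$ and all $z<z'$ in $I$,

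$$\liminf_{t\to\infty}\big[\tilde\Phi_t(z)-\tilde\Phi_t(z')\big]\ge\Phi^j(z)-\Phi^j(z'). \tag{11}$$

This is clear for $j=0$. Assume it for $j$, and write

$$e^{\tilde H_t(z)-\tilde H_t(z')}-1=\frac{\int_z^{z'}e^{\tilde\Phi_t(z)-\tilde\Phi_t(y)}\,d\tilde P_t(y)}{\int_{-\infty}^ze^{\tilde\Phi_t(z)-\tilde\Phi_t(y)}\,d\tilde P_t(y)}.$$

The integrand is monotone in $y$ and at most $1$ in the denominator, and $\tilde P_t\to P$ uniformly. Approximating by step functions, (11) bounds the numerator from below and the denominator from above. We obtain

$$\liminf\big[\tilde H_t(z)-\tilde H_t(z')\big]\ge H^j(z)-H^j(z').$$

This is locally uniform in $(z,z')$, because $\tilde H_t$ is monotone and $H^j$ is continuous.

By (2), $\Phi_t(x)-\Phi_t(x')$ is the integral of $H_u(x)-H_u(x')\ge0$ against $d\Lambda(u)$. Keep only the last $R$ clock units, on which $d\Lambda$ converges weakly to $\rho\,dh$. The lower limit is then at least

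$$\rho\int_0^R\big[H^j(Z_h(z))-H^j(Z_h(z'))\big]dh.$$

Letting $R\to\infty$ proves (11) for $j+1$. Letting $j\to\infty$, it holds with $\Phi_*$ on the right.

The load identity turns this one-sided bound into convergence. Put $M_t=(\hat\mu_t-\mu_t)/\sigma_t$ and consider a sequence of times tending to infinity.

- If $N_t\to\infty$ along it, then $\liminf M_t\ge\sqrt\gamma$ by concentration, as in the argument after (10).
- If $N_t$ is bounded and $D_t\to D$, then $D'/D_*'$ is nondecreasing by (11). By uniform integrability $M_t$ tends to the mean of $D\circ P$. This mean is at least $\rho$, with equality only if $D=D_*$.

So for each $\varepsilon>0$ there is $\delta>0$ such that, at late times, $\ln N_t\ge\ln N_*+\varepsilon$ implies $M_t\ge\rho+2\delta$. Over any late clock interval, of any length $h$, the increment of $\Lambda$ is at most $(\rho+\delta)h+\varepsilon$. Now (3) reads $d\ln N=d\Lambda-M\,ds$. If $\ln N\ge\ln N_*+\varepsilon$ throughout such an interval, its increment is therefore at most $\varepsilon-\delta h$. Thus $\ln N_t$ must fall to $\ln N_*+\varepsilon$, and afterwards it never exceeds $\ln N_*+2\varepsilon$.

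We conclude that $\limsup N_t\le N_*$. For every limit point $D$, the nondecreasing ratio $D'/D_*'$ is then at most $1$, which forces $D=D_*$. This proves the direct part of Theorem 2.

*Strong tournaments.* The proof of (11) now applies with every $\rho<\sqrt\gamma$. A bounded subsequence of $N_t$ would produce a law $D\circ P$ on $I$ with finite mean at least $\sqrt\gamma$, which is impossible. Hence $N_t\to\infty$. We next show that

$$\hat\sigma_t/\lambda(t)\to0. \tag{12}$$

If $\gamma<\infty$, the variables $t(x_+-\ln S_tW)$ converge to a gamma law with their second moments. Concentration then gives $t^2\langle(x_+-\ln\hat W_t)^2\rangle\to0$. Since $\liminf t\lambda(t)\ge\gamma$, (12) follows.

If $\gamma=\infty$, write any $x\in[\mu_t,x_+)$ as $x=\mu_{t'}$ with $t'\ge t$, and put $\kappa=(t'-t)\sigma_{t'}$. With $\tilde\pi_{t'}$ the density of $X_{t'}$,

$$\pi_t(x+\sigma_{t'}z)\propto e^{-\kappa z}\,\tilde\pi_{t'}(z). \tag{13}$$

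For large $t$, uniform convergence of the densities and (7) give a constant $c>0$ with

$$\frac{\pi_t(x)}{\bar P_t(x)}\ge c\,\frac{1+\kappa}{\sigma_{t'}}=c\Big(\frac1{\sigma_{t'}}+t'-t\Big)\ge\frac c{\sigma_t}.$$

So $\max(x,\mu_t)$ is a Lipschitz function of $\ln\bar P_t(x)$ with constant $\sigma_t/c$. By (6), the variance of $\ln\bar P_t(x)$ under $F_t$ is bounded. Also $\langle(\mu_t-\ln\hat W_t)_+^2\rangle\le\sigma_t^2$, because $F_t\le P_t$. Hence $\hat\sigma_t=O(\sigma_t)$, and (12) follows again.

By Cauchy-Schwarz, $J[F_t]/F_t\le\hat\sigma_t\sqrt{e^{H_t}-1}$. Choose $t_0$ after which $\hat\sigma_t\le\varepsilon\lambda(t)$. Then (5) gives

$$0\le E_t\le H_{t_0}+\varepsilon\int_0^{H_t}\frac{\sqrt{e^h-1}}h\,dh,\qquad H_{t_0}\le e^{\Lambda(t_0)-\Lambda(t)}H_t.$$

Since $\Lambda(t)\to\infty$, we get $E_t\to0$ uniformly on $\{H_t\le C\}$, for every $C$. By (2), $-dH_t=N_te^{E_t}dP_t$. Thus $H_t=(1+o(1))N_t\bar P_t$ on this set, and $F_t$ is uniformly close to $e^{-N_t\bar P_t}$ and to $P_t^{N_t}$.

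Choose $x_t$ with $N_t\bar P_t(x_t)=1$. If $\gamma<\infty$, then $y_t=x_+-x_t$ satisfies $ty_t\to0$. The weight $e^{tx}$ is asymptotically constant on this scale, and regular variation gives $N_t\bar P_t(x_+-ry_t)\to r^\gamma$. This is the Weibull limit.

If $\gamma=\infty$, apply (13) at $x=x_t$. Here $\kappa\to\infty$: otherwise, along a subsequence, (7) would give $\sigma_u\sim\sigma_{t'}$ on $[t,t']$, and $(x_t-\mu_t)/\sigma_t$ would stay bounded. Dominated convergence now yields $N_t\bar P_t(x_t+\sigma_{t'}z/\kappa)\to e^{-z}$. This is the Gumbel limit, and Theorem 3 is proved.

*No other limits.* We no longer assume that $W$ has a class. Suppose $\tilde F_t(z)\equiv F_t(b_t+a_tz)\Rightarrow G$. We derive an equation for $G$ by cutting time into steps that are small, but large compared with the remaining error.

Use the norm $\|\varphi\|=\int|\varphi(z)|\,dz/(1+z^2)$, which metrizes weak convergence of distribution functions. Put $\eta(t)=1/t+\sup_{u\ge t}\|\tilde F_u-G\|$. Start from a large $t_0$, and write $a_k,b_k,\eta_k$ for the values at $t_k$. Let $F^k_u(z)=F_u(b_k+a_kz)$, and let $t_{k+1}$ be the first $u>t_k$ with

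$$\|F^k_u-F^k_{t_k}\|=\sqrt{\eta_k}.$$

This time exists. Indeed $F_u\le P_u\to0$ below $x_+$, so $F_u^k$ tends to a $\{0,1\}$-valued function, and such functions stay a fixed distance from $G$. Also $t_k\to\infty$, because $u\mapsto F_u$ is continuous in the uniform norm and $\eta$ is locally bounded below.

By construction $F^k_u\Rightarrow G$ uniformly over $u\in[t_k,t_{k+1}]$. Put

$$p_k=\frac{b_{k+1}-b_k}{a_k},\quad q_k=\frac{a_{k+1}}{a_k}-1,\quad\ell_k=\Lambda(t_{k+1})-\Lambda(t_k),\quad\tau_k=a_k(t_{k+1}-t_k).$$

The convergence of types theorem gives $\delta_k\equiv|p_k|+|q_k|\to0$. With $L_k(z)=p_k+(1+q_k)z$,

$$\Delta_k\equiv F^k_{t_k}-F^k_{t_{k+1}}=G-G\circ L_k^{-1}+O(\eta_k),\qquad\|G-G\circ L_k^{-1}\|=O(\delta_k),$$

where the error is measured in norm. Since $\|\Delta_k\|=\sqrt{\eta_k}$, we get $\|\Delta_k\|=O(\delta_k)$ and $\eta_k=o(\delta_k)$. On the other hand, (4) gives

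$$\Delta_k=\int_{t_k}^{t_{k+1}}\big(-\lambda F^k_u\ln F^k_u+a_kJ[F^k_u]\big)\,du. \tag{14}$$

Both terms are nonnegative. Integrating (14) over a compact interval interior to $\{0<G<1\}$ shows that $\ell_k$, $\tau_k$ and $a_k\int du\int|y|\,dF^k_u(y)$ are all $O(\delta_k)$.

Every subsequence therefore has a further subsequence along which $(p_k,q_k,\ell_k,\tau_k)/\delta_k\to(p,q,\ell,\tau)$, with $|p|+|q|=1$, and along which

$$\frac{a_k}{\delta_k}\int du\int_z^\infty\bar F^k_u\qquad\text{and}\qquad\frac{a_k}{\delta_k}\int du\int_{-\infty}^zF^k_u$$

converge locally uniformly. The two limits are nonnegative and have derivatives $-\tau\bar G$ and $\tau G$. They thus equal $c_++\tau\int_z^\infty\bar G$ and $c_-+\tau\int_{-\infty}^zG$ with $c_\pm\ge0$. Terms containing $\tau$ are omitted if $\tau=0$; otherwise $G$ has a finite mean. Dividing (14) by $\delta_k$, we find in the sense of distributions

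$$(p+qz)G'=-\ell G\ln G+\tau J[G]+c_+G+c_-\bar G.$$

After division by $1+|z|$ the left side is a finite measure, so $c_\pm=0$. Hence

$$(p+qz)\,G'=-\ell\,G\ln G+\tau J[G]. \tag{15}$$

Since $G$ is nondegenerate, $(\ell,\tau)\ne(0,0)$. On the interior of $\{0<G<1\}$ the right side is positive, so $p+qz>0$ there, and $G$ is smooth with positive density.

At a finite endpoint of this interval $p+qz$ must vanish. Otherwise (15) excludes an atom there and gives $G'\le CG(1+|\ln G|)$ at a lower endpoint, or $G'\le C\bar G$ at an upper one. By Gronwall's inequality $G$ could not then reach $0$ or $1$. Nor is there an atom at a zero $z_e$ of $p+qz$, since (15) would give $G'\ge c/|z-z_e|$ nearby. So $G$ has a positive density exactly on $\{p+qz>0\}$. In particular $(p,q)$ does not depend on the subsequence.

If $q>0$, then $q_k\ge c\tau_k$ for large $k$, and so $1/a_k-1/a_{k+1}\ge c'(t_{k+1}-t_k)$. This is impossible because $t_k\to\infty$. Hence $q\le0$.

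If $\tau=0$, (15) integrates to a Gumbel law ($q=0$) or a Weibull law ($q<0$).

If $\tau>0$, move the origin so that the mean of $G$ is $\ell/\tau$. The support is unbounded below, so the origin lies in its interior and the new $p$ is positive. Rescaling $z$ multiplies $\tau$ by a constant and divides $p$ and the mean by the same constant. Exactly one scale gives $p=\tau$. The coefficients are then proportional to $(1,-\xi,\rho,1)$ for some $\xi\ge0$, and the mean is $\rho<1/\xi$. Differentiating (15), with $J[G]'=(\rho-z)g$, gives (8). So $G$ has the type of $G_{\gamma,\rho}$.

All types occur, by Theorem 3 and the direct part of Theorem 2, applied to $\ln W$ with law $P$.

To see that the types are distinct, note first that the upper tail determines $\gamma$. Each $G_{\gamma,\rho}$ satisfies (15), with coefficients $(1,-\xi,\rho,1)$ if $\rho<\sqrt\gamma$ and with $\tau=0$ on the edge. Suppose one law satisfies (15) with two non-proportional coefficient vectors. Subtraction gives $J[G]=-cG\ln G$, and differentiation shows that $\ln G$ is affine on the support. So $\gamma=1$. For $\gamma\neq1$ the coefficients are thus unique up to a factor, and the normalization above determines $\rho$. For $\gamma=1$ and $\rho<1$, substitution in (8) gives $G_{1,\rho}(z)=e^{(z-1)/(1-\rho)}$. Theorem 1 is proved.

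*Necessity.* Suppose the limit is $G_{\gamma,\rho}$ with $\rho<\sqrt\gamma$ and $\gamma\ne1$. Uniqueness of the coefficients gives

$$(p_k,q_k,\ell_k)/\tau_k\to(1,-\xi,\rho),\qquad\tau_k\to0.$$

Replace $a_t$ and $b_t$ by their linear interpolations between the times $t_k$; we still have $\tilde F_t\Rightarrow G_{\gamma,\rho}$. Now $\dot b_t\sim a_t^2$ and $\frac d{dt}(1/a_t)\to\xi$, as in (7). On the clock $\int a_t\,dt$, coordinates are again traced backwards by $Z_h$, and the schedule has intensity $\rho$.

The last $R$ clock units contribute $\rho\int_0^RH(Z_h(z))\,dh+o(1)$ to $\tilde\Phi_t(z)$. Since $\Phi_u\le H_u$ by (5), all earlier times contribute at most $H(Z_R(z))+o(1)$. Hence $\tilde\Phi_t\to\Phi_*$. From $N_t\,d\tilde P_t=e^{\tilde\Phi_t}d\tilde F_t$ we get

$$N_t\big(1-\tilde P_t(z)\big)\to N_*\bar P(z)\qquad\text{for every }z. \tag{16}$$

It remains to exclude a loss of mass at $z=-\infty$. Let $t'$ be one clock unit after $t$. In the coordinate of time $t$,

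$$N_{t'}\pi_{t'}=c_t\,e^{\theta_tz}\,N_t\pi_t,\qquad\theta_t=a_t(t'-t)\to\theta>0.$$

Comparing masses on $z>0$, with (16) at both times, shows that $c_t$ is eventually bounded by a constant $C$. Splitting the total mass at $z=-R$ gives

$$N_{t'}\le N_*+o(1)+Ce^{-\theta_tR}N_t.$$

Iterating this for large $R$, and then letting $R\to\infty$, we obtain $\limsup N_t\le N_*$. Together with (16) this gives $N_t\to N_*$ and $\tilde P_t\Rightarrow P$. So $W$ is of class $\gamma$. By convergence of types $a_t\sim\sigma_t$, and the two clocks define the same intensity. This completes the proof of Theorem 2.

**Crossovers and examples.** The family does connect its two edges: $G_{\gamma,\rho}$ converges in type to $G_{\gamma,\sqrt\gamma}$ as $\rho\uparrow\sqrt\gamma$. To see this, let $\ln W$ have law $P$, let $\rho_j\uparrow\sqrt\gamma$, and set $\lambda=\rho_j\sigma_t$ on successive time intervals. By Theorem 2, the $j$-th interval can be made so long that the rescaled distribution function ends uniformly within $1/j$ of $G_{\gamma,\rho_j}$. Theorem 3 applies to the resulting schedule.

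Consider next a constant rate $\lambda>0$, however small. The table lists the outcome for representatives of the tail classes of [4], with $T(w)=\mathbb P(W>w)$. In the last four rows $\ln W$ has a log-concave density, and Laplace's method gives both the behavior of $\sigma_t$ and the uniform convergence needed in Theorem 3. In the last three rows $w\ge1$.

| $T(w)$ | $\sigma_t^2$ | limit for $\lambda=0$ | limit for constant $\lambda>0$ |
|---|---|---|---|
| $\sim C(w_+-w)^\gamma$ as $w\uparrow w_+$ | $\sim\gamma/t^2$ | flipped gamma | Weibull |
| $e^{-Aw^\alpha}$ | $\sim1/(\alpha t)$ | normal | Gumbel |
| $e^{-B(\ln w)^\beta}$, $\beta>2$ | $\to0$ | normal | Gumbel |
| $e^{-B(\ln w)^2}$ | $\to1/(2B)$ | normal | $G_{\infty,\lambda\sqrt{2B}}$ |
| $e^{-B(\ln w)^\beta}$, $1<\beta<2$ | $\to\infty$ | normal | normal |

The single normal class thus splits in three, with tails of log-normal type on the boundary. There $F_t$ becomes a travelling wave. Although $\Lambda(t)$ grows without bound, the wave's lead $\hat\mu_t-\mu_t$ tends to exactly $\lambda$. For the bounded ancestors of the first row, the transition appears with the schedules $\lambda=b/(1+t)$. The limit is $G_{\gamma,b/\sqrt\gamma}$ if $b<\gamma$, and Weibull if $b\ge\gamma$.

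The limits of pure proportionate selection have skewness $-2/\sqrt\gamma\le0$. In contrast, $G_{\infty,\rho}$ is positively skewed for every $0<\rho<\infty$. Indeed $(\ln g)'=\rho H-z$ decreases, so $g$ is log-concave, and $H$ is convex and not affine. Let $m_2,m_3$ be the central moments of $g$. The quadratic $Q=(z-\rho)^2-(m_3/m_2)(z-\rho)-m_2$ is orthogonal to affine functions, and integration by parts gives

$$m_3/m_2=\int Qg'=\rho\int QHg.$$

Subtracting from $H$ its chord through the two roots of $Q$ shows that the last integral is positive.

**Conclusion.** The laws of selected values and the Weibull and Gumbel laws are the two edges of one family, which contains every limit in type of (1). The transition between them comes from the load identity. Tournaments of intensity $\rho$ are balanced when the mean moves up by $\rho$ standard deviations, and an attractor of class $\gamma$ has only $\sqrt\gamma$ standard deviations of room above its mean.

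We have not determined the exact domains of attraction on the extreme value edge or on the line $\gamma=1$. Feedback is also left open. A breeder might tie $\lambda(t)$ to the observed spread $\hat\sigma_t$ instead of $\sigma_t$. Theorem 1 lists the shapes such a population can settle into, but we do not know whether it must settle.
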